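# Sufficient optimality conditions, outside a Hausdorff null set, for robust weak sharp efficient solutions of convex and smooth pseudoconvex uncertain multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uncertain multiobjective problems in $\mathbb R^n$ with a closed convex robust feasible set. Each objective is either convex in every scenario, or continuously differentiable and pseudoconvex in every scenario. Consider the robust efficient solutions at which one weighted sum of the subdifferentials, plus the normal cone, contains an $(n-k)$-dimensional ball centred at the origin. We prove that those which are not locally weak sharp form a set of $k$-dimensional Hausdorff measure zero. The data are not perturbed and no second-order condition is imposed. The exceptional set is countable for $k=1$. For $k\ge2$ it can have Hausdorff dimension $k$, even with two objectives that are smooth and convex in every scenario. For $m\le n+1$ objectives, the condition with $k=m-1$ characterizes local sharp efficiency over $\mathcal H^{m-1}$-almost every point of the robust Pareto front.

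**Mathematics Subject Classification** 90C29 · 90C46 · 90C17 · 49J52 · 28A78

## 1 Introduction

The data of an optimization model are seldom known exactly when a decision is taken. Robust optimization responds by judging each decision in its worst scenario [3]. For several objectives, Kuroiwa and Lee [17] studied the counterpart in which each objective is replaced by its own worst case, and Chuong [7] obtained multiplier rules for nonsmooth data.

Weak sharp minima [6] are those for which the loss in the objective bounds the distance to the solution set. Multiobjective versions were studied by Bednarczuk [2], Studniarski [23] and Zhu [25]. For polyhedral data such estimates follow from Hoffman's error bound; see Deng and Yang [8] for multicriteria linear programs. For nonlinear data, pointwise criteria for sharp, or isolated, efficiency can be found in [11, 12].

Kerdkaew, Wangkeeree and Wangkeeree [15] introduced robust weak sharp efficient solutions. Their optimality condition places a ball, cut by the normal cone of the solution set, inside a weighted sum of subdifferentials. Two features of that work prompt the present paper. First, the inclusion in [15, Theorem 3.4] is written with one weight vector for the whole ball. Read in this way, it is too strong to be necessary: for the objectives $x$ and $-x$ on $\mathbb R$, every point is sharp and every weighted sum of subdifferentials is a singleton. Second, the proof of [15, Theorem 4.3] uses only the centre of the ball, that is, the Karush–Kuhn–Tucker (KKT) condition. This is too weak to be sufficient, by [15, Example 2.7]. We therefore ask: "If a single weight vector yields a ball of intermediate dimension, how often is the solution weakly sharp?"

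Write $(\mathrm M_k)$ for the condition that one weight vector yields a ball of dimension $n-k$. Under the convexity or pseudoconvexity assumptions (A1) and (A2) below, we show that *$\mathcal H^k$-almost every robust efficient solution satisfying $(\mathrm M_k)$ is a local robust weak sharp efficient solution*. Thus each further independent scenario or constraint that enters the KKT identity lowers the bound on the dimension of the exceptional set by one. For $k\ge2$, the measure $\mathcal H^k$ cannot be replaced by a finer Hausdorff measure. We also prove a converse at relative interior points of the solution set.

The closest published results known to us concern typical parameters. Drusvyatskiy and Lewis [9], using a theorem of Larman [18], proved nondegeneracy of convex minimizers for almost every linear perturbation. Related results are [4] for semialgebraic programs and [13] for strongly convex multiobjective problems. Klemenc and Scagliotti [16] showed that, for almost every positive weight, all minimizers of the weighted sum have the same objective vector. Here the problem is fixed, and the null set consists of solutions. For $k<n$, these solutions lie on the kinks of the worst-case objectives or on the boundary of the feasible set, where statements valid Lebesgue almost everywhere give no information.

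Our proof borrows the splitting into smooth and nonsmooth directions from [19], the covering argument for singular points of convex functions from [1, 24], and the idea of facial reduction from [5].

Section 2 collects definitions and three lemmas. Section 3 gives the necessary conditions. Section 4 contains the main theorem, its consequences and the examples that delimit it. Section 5 concludes.

## 2 Preliminary

We write $\mathbf B$ for the closed unit ball of $\mathbb R^n$ and $\Delta$ for the unit simplex of $\mathbb R^m$. For a convex set $C$, the symbols $\operatorname{ri}C$, $T(C,x)$ and $N(C,x)$ denote its relative interior, tangent cone and normal cone. The subspace parallel to its affine hull is $\operatorname{par}C$.

The $k$-dimensional Hausdorff measure is $\mathcal H^k$. A set is *countably $r$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^r$. Such a set is $\mathcal H^{r+1}$-null, and it is countable if $r=0$.

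Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$, and let $\mathcal U_i$ and $\mathcal V_j$ be nonempty compact subsets of Euclidean spaces. The uncertain problem is

$$\min_{x\in\Omega}\{(f_1(x,u_1),\dots,f_m(x,u_m)) : g_j(x,v_j)\le0,\ j\in J\},\tag{UMP}$$

where $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$. Its robust counterpart is

$$\min_{x\in K}F(x),\qquad F_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\tag{RMP}$$

where $K:=\{x\in\Omega: g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j\in J\}$. Put $S(x):=\{y\in K:F(y)=F(x)\}$. Inequalities between vectors are componentwise.

**Definition 2.1** ([15]) A point $x\in K$ is a *robust efficient solution* if every $y\in K$ with $F(y)\le F(x)$ lies in $S(x)$. It is a *local robust weak sharp efficient solution* if, for some $\eta>0$,

$$\max_{i\in I}\{F_i(y)-F_i(x)\}\ge\eta\, d(y,S(x))\quad\text{for all }y\in K\text{ near }x.\tag{2.1}$$

It is a *local robust sharp efficient solution* if (2.1) holds with $\|y-x\|$ in place of $d(y,S(x))$.

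Let $E$ be the set of robust efficient solutions, and let

$$W:=\{x\in E: x\text{ satisfies (2.1) for some }\eta>0,\text{ and }x\in\operatorname{ri}S(x)\}.$$

Except in Example 4.8, we assume the following.

- **(A1)** $K$ is nonempty, closed and convex.
- **(A2)** There is an open convex set $O\supseteq K$ such that each $f_i$ is continuous on $O\times\mathcal U_i$. For each $i$, either all $f_i(\cdot,u_i)$ are convex, or $\nabla_xf_i$ is continuous on $O\times\mathcal U_i$ and all $f_i(\cdot,u_i)$ are pseudoconvex.

A differentiable function $\varphi$ is *pseudoconvex* if $\varphi(y)<\varphi(x)$ implies $\langle\nabla\varphi(x),y-x\rangle<0$. Such functions are quasiconvex [20]. Thus (A2) covers, for instance, uncertain linear fractional objectives with positive denominators.

**Lemma 2.2** *Each $h=F_i$ has the following properties on $O$.*

- **(P1)** *$h$ is locally Lipschitz and quasiconvex. The directional derivative $h'(x;\cdot)$ exists and is the support function of a nonempty compact convex set $\partial h(x)$.*
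- **(P2)** *If $h(y)<h(x)$, then $h'(x;y-x)<0$.*
- **(P3)** *For every $\xi\in\partial h(x)$ and $\varepsilon\in(0,1)$, all $y$ near $x$ satisfy*
$$\langle\xi,y-x\rangle\le h(y)-h(x)+\varepsilon|h(y)-h(x)|.$$

*Proof* Let $\mathcal U_i(x)$ be the set of maximizers of $f_i(x,\cdot)$. Property (P1) is standard, with

$$\partial F_i(x)=\operatorname{co}\bigcup_{u_i\in\mathcal U_i(x)}\partial f_i(\cdot,u_i)(x);\tag{2.2}$$

see [14, Theorem D.4.4.2] and [22, Theorem 10.31]. In the convex case, (P2) and (P3) are immediate.

In the pseudoconvex case, take $u_i\in\mathcal U_i(x)$ and set $\varphi=f_i(\cdot,u_i)$ and $\xi=\nabla\varphi(x)$. Then

$$s:=\varphi(y)-\varphi(x)\le h(y)-h(x).$$

Together with (2.2), this gives (P2).

The function $\rho(s)=s+\varepsilon|s|$ is increasing. By (2.2), property (P3) therefore follows once we show that $\langle\xi,y-x\rangle\le\rho(s)$ for $y$ near $x$. If $\xi=0$, then $s\ge0$ and this is clear. Otherwise put $z=y-\rho(s)\xi/\|\xi\|^2$. The mean value theorem gives

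$$\varphi(z)-\varphi(x)=s-b\rho(s),\qquad\text{where }b\to1\text{ as }y\to x.$$

The right side is nonpositive when $(1+\varepsilon)^{-1}\le b\le(1-\varepsilon)^{-1}$. Quasiconvexity then yields $\langle\xi,z-x\rangle\le0$, which is the required inequality. □

The error in (P3) is measured in the objective value and not in $\|y-x\|$. This will be essential. Properties (P1)–(P3) pass to restrictions to affine subspaces, with $\partial h(x)$ replaced by its orthogonal projection. Up to and including Theorem 4.1, the proofs use only (A1) and (P1)–(P3).

For nonempty $\sigma\subseteq I$, put $F_\sigma=(F_i)_{i\in\sigma}$ and define the critical cones

$$D_\sigma(x):=\{v\in T(K,x):F_i'(x;v)\le0\ \ \forall i\in\sigma\},\qquad D(x):=D_I(x).$$

Quasiconvexity gives

$$y\in K,\quad F_\sigma(y)\le F_\sigma(x)\quad\Longrightarrow\quad y-x\in D_\sigma(x).\tag{2.3}$$

**Lemma 2.3** *A point $x\in E$ belongs to $W$ if and only if*

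$$\text{for every }v\in D(x)\text{ there is }\tau>0\text{ with }x\pm\tau v\in S(x).\tag{2.4}$$

*In that case $D(x)=\operatorname{par}S(x)$.*

*Proof* Since $x\in E$, the set $S=S(x)$ equals $\{y\in K:F(y)\le F(x)\}$, so it is closed and convex. Put $\Lambda=\operatorname{par}S$.

Let $x\in W$ and $v\in D(x)$. Choose $\tau_l\downarrow0$ and $v_l\to v$ with $x+\tau_lv_l\in K$. By (2.1), $d(x+\tau_lv_l,S)=o(\tau_l)$. Hence $v\in\Lambda$, and (2.4) follows from $x\in\operatorname{ri}S$.

Conversely, assume (2.4). By (2.3), every segment of $S$ ending at $x$ can be prolonged beyond $x$ within $S$. Thus $x\in\operatorname{ri}S$ and $D(x)=\Lambda$. There is $\eta>0$ such that

$$\max_i\{F_i(x+w)-F_i(x)\}\ge2\eta\|w\|\tag{2.5}$$

for all small $w\in\Lambda^\perp$ with $x+w\in K$. Otherwise a limit of normalized vectors $w$ would be a unit vector in $D(x)\cap\Lambda^\perp$.

Write a feasible point near $x$ as $y=x+a+w$, with $a\in\Lambda$ and $w\in\Lambda^\perp$. Then $x\pm a\in S$, so $d(y,S)\le\|w\|$, and we may assume $w\ne0$. The point $x+w/2$ is the midpoint of $y$ and $x-a$. By (2.5) and quasiconvexity, some $i$ satisfies

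$$F_i(x)+\eta\|w\|\le F_i(x+w/2)\le\max\{F_i(y),F_i(x)\}.$$

This proves (2.1). □

Since $S(x)$ is convex, a point $x\in E$ is a local robust sharp efficient solution exactly when $x\in W$ and $S(x)=\{x\}$.

The last lemma is a form of the covering argument in [1, 24]. Let $X\subseteq\mathbb R^n$ and $G:X\to\mathbb R^q$. Call $\mu\in\mathbb R^q$ a *support vector* of $G$ at $x$ if, for every $\varepsilon>0$,

$$\langle\mu,G(y)-G(x)\rangle\ge-\varepsilon\|G(y)-G(x)\|\quad\text{for all }y\in X\text{ near }x.$$

**Lemma 2.4** *Let $0\le r\le q$, and suppose that $G$ has $q-r$ linearly independent support vectors at every point of $X$. Then $X$ is a countable union of sets on each of which*

$$\|G(y)-G(x)\|\le\|\pi(G(y)-G(x))\|\tag{2.6}$$

*holds for all $x,y$ and some linear map $\pi:\mathbb R^q\to\mathbb R^r$. In particular, $G(X)$ is countably $r$-rectifiable.*

*Proof* Fix $x\in X$ and independent support vectors $\mu_1,\dots,\mu_{q-r}$. Choose a linear map $\pi_0:\mathbb R^q\to\mathbb R^r$ that is injective on their orthogonal complement. After multiplying these data by a large constant, we have

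$$\|\pi_0z\|+\max_l|\langle\mu_l,z\rangle|\ge5\|z\|\quad\text{for all }z,$$

where an empty maximum is zero. Choose rational $\pi$ and $\mu_l'$ within distance one of $\pi_0$ and $\mu_l$. They satisfy the same inequality with $3$ in place of $5$. There is also a ball $U\ni x$ with rational centre and radius such that

$$\langle\mu_l',G(y)-G(x)\rangle\ge-2\|G(y)-G(x)\|\quad\text{for all }y\in X\cap U\text{ and all }l.$$

Group the points of $X$ according to the countably many choices of $(\pi,(\mu_l'),U)$. For two points $x,y$ of one group, the last inequality holds in both orders. Hence $z=G(y)-G(x)$ satisfies $|\langle\mu_l',z\rangle|\le2\|z\|$ for all $l$, and (2.6) follows. □

## 3 Necessary optimality conditions with a single weight vector

In this section we determine how large a ball one weight vector provides at a point of $W$. For $x\in K$ and $\lambda\in\mathbb R^m_+$, set

$$\Gamma_\lambda(x):=\sum_{i\in I}\lambda_i\partial F_i(x)+N(K,x).$$

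**Definition 3.1** Let $k\in\{0,\dots,n\}$. Condition $(\mathrm M_k)$ holds at $x\in K$ if there are $\lambda\in\Delta$, $\eta>0$ and a subspace $L$ of dimension $n-k$ such that

$$\eta\mathbf B\cap L\subseteq\Gamma_\lambda(x).$$

Some weights may vanish. The condition weakens as $k$ grows, and $(\mathrm M_n)$ is the KKT condition.

**Remark 3.2** (i) Suppose that $\Omega$ is convex and each $g_j(\cdot,v_j)$ is convex or continuously differentiable. Then $N(K,x)$ contains $N(\Omega,x)$ and the subgradients of all active constraints. By (2.2), $\Gamma_\lambda(x)$ contains the right side of [15, (3.1)], without any constraint qualification.

(ii) The condition can be read from a KKT identity

$$0=\sum_{i,l}\alpha_{il}\xi_{il}+\sum_l\nu_l,$$

where $\xi_{il}\in\partial F_i(x)$, $\nu_l\in N(K,x)$, and the $\alpha_{il}>0$ sum to one. Put $\lambda_i=\sum_l\alpha_{il}$. The convex set $\Gamma_\lambda(x)$ contains small multiples, of both signs, of the vectors $\xi_{il}-\xi_{il'}$ and $\nu_l$. So $(\mathrm M_k)$ holds whenever these vectors have rank at least $n-k$.

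For nonempty $\sigma\subseteq I$, define

$$V_\sigma(x):=\sum_{i\in\sigma}\operatorname{par}\partial F_i(x)+\operatorname{span}N(K,x),\qquad\kappa_\sigma(x):=n-\dim V_\sigma(x).$$

Write $\kappa=\kappa_I$. If $\lambda$ has support $\sigma$, then $\operatorname{par}\Gamma_\lambda(x)=V_\sigma(x)$; we regard such a $\lambda$ as a positive vector of $\mathbb R^\sigma$.

Let $X(\sigma,k,d)$ be the set of $x\in K$ such that $\kappa_\sigma(x)=k$, $\dim D_\sigma(x)=d$, and $0\in\operatorname{ri}\Gamma_\lambda(x)$ for some $\lambda$ with support $\sigma$.

**Lemma 3.3** *The set $\{x\in K:\kappa_\sigma(x)\le k\}$ is countably $k$-rectifiable. Moreover, the following hold at every $x\in X(\sigma,k,d)$.*

1. *$D_\sigma(x)$ is a subspace, and $0\le k-d\le|\sigma|-1$.*
2. *$x$ is efficient for $F_\sigma$ on $K$.*
3. *There are $|\sigma|-(k-d)$ linearly independent positive vectors $\mu\in\mathbb R^\sigma$ with $0\in\Gamma_\mu(x)$. Each is a support vector of $F_\sigma|_K$ at $x$.*

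*Proof* Let $\mu$ have support $\sigma$, and let $\zeta\in\Gamma_\mu(x)$ and $\varepsilon>0$. By (P3) and the convexity of $K$,

$$\langle\zeta,y-x\rangle\le\langle\mu,F_\sigma(y)-F_\sigma(x)\rangle+\varepsilon\|F_\sigma(y)-F_\sigma(x)\|\tag{3.1}$$

for all $y\in K$ near $x$.

Take $\mu_i=1$ for $i\in\sigma$. Since $F_\sigma$ is locally Lipschitz, (3.1) shows that each $(-\zeta,1)$ is a support vector of the map $y\mapsto(y,\sum_{i\in\sigma}F_i(y))$ on $K$. These vectors span a space of dimension $n+1-\kappa_\sigma(x)$. Lemma 2.4 and projection onto $\mathbb R^n$ give the first assertion.

Now let $x\in X(\sigma,k,d)$, with weight $\lambda$, and put $V=V_\sigma(x)$. Then $\Gamma_\lambda(x)$ is a neighbourhood of $0$ in $V$. Since $N(K,x)\subseteq V$, we have $V^\perp\subseteq T(K,x)$. For $i\in\sigma$, all elements of $\partial F_i(x)$ have the same projection $a_i$ onto $V^\perp$, and $\sum_{i\in\sigma}\lambda_ia_i=0$.

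If $v\in D_\sigma(x)$, then $\langle\cdot,v\rangle\le0$ on $\Gamma_\lambda(x)$, so $v\in V^\perp$. The numbers $F_i'(x;v)=\langle a_i,v\rangle$, $i\in\sigma$, are nonpositive and have weighted sum zero. Hence they all vanish, and

$$D_\sigma(x)=\{v\in V^\perp:\langle a_i,v\rangle=0\ \ \forall i\in\sigma\}.$$

Thus the linearly dependent family $(a_i)$ has rank $k-d$, which proves (1).

If $y\in K$ and $F_\sigma(y)\le F_\sigma(x)$, then (2.3) gives $F_i'(x;y-x)=0$ for $i\in\sigma$. By (P2), $F_\sigma(y)=F_\sigma(x)$. This proves (2).

The space $R=\{\mu\in\mathbb R^\sigma:\sum\mu_ia_i=0\}$ has dimension $|\sigma|-(k-d)$. It contains the positive vector $\lambda$, so it is spanned by its positive vectors. Let $\mu\in R$ be positive and choose $\zeta\in\sum\mu_i\partial F_i(x)$. Then $\zeta\in V$, so $-s\zeta\in\Gamma_\lambda(x)$ for small $s>0$. Consequently $0\in\Gamma_{\lambda+s\mu}(x)$. The vectors $\lambda+s\mu$ obtained in this way, together with $\lambda$, span $R$. They are support vectors by (3.1) with $\zeta=0$. □

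**Theorem 3.4** *Assume (A1) and (A2).*

1. *Every $x\in E$ satisfies $(\mathrm M_n)$.*
2. *Let $x\in W$ and $d=\dim S(x)$. Then $x\in X(I,\kappa(x),d)$. In particular, $(\mathrm M_{\kappa(x)})$ holds with positive weights, and*
$$d\le\kappa(x)\le d+m-1.$$

*Proof* Consider the closed convex set

$$\Gamma:=\operatorname{co}\Big(\bigcup_{i\in I}\partial F_i(x)\Big)+N(K,x)=\bigcup_{\lambda\in\Delta}\Gamma_\lambda(x).$$

If $0\notin\Gamma$, strict separation gives $v\in T(K,x)$ with $F_i'(x;v)<0$ for all $i$. Then $x\notin E$. This proves (1).

The polar cone of $\Gamma$ is $D(x)$. For $x\in W$ it is a subspace of dimension $d$, by Lemma 2.3. Hence $0$ cannot be properly separated from $\Gamma$, and so $0\in\operatorname{ri}\Gamma$. By the formulas for relative interiors of convex hulls and sums [21, Theorem 6.9 and Corollary 6.6.2], there is a positive $\lambda\in\Delta$ with

$$0\in\sum_i\lambda_i\operatorname{ri}\partial F_i(x)+\operatorname{ri}N(K,x)=\operatorname{ri}\Gamma_\lambda(x).$$

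The bounds on $\kappa(x)$ follow from Lemma 3.3(1). □

At a point of $W$, the normal space of $S(x)$ has dimension $n-d$. A single weight vector therefore yields a ball in all but at most $m-1$ of these dimensions.

## 4 Sufficient optimality conditions outside a null set

Condition $(\mathrm M_k)$ gives no explicit information about the $k$ directions orthogonal to $L$. The main result shows that such information is almost never needed.

**Theorem 4.1** *Assume (A1) and (A2), and let $0\le k\le n$. The set*

$$N_k:=\{x\in E\setminus W: x\text{ satisfies }(\mathrm M_k)\}$$

*has $\mathcal H^k(N_k)=0$. In particular, $\mathcal H^k$-almost every robust efficient solution satisfying $(\mathrm M_k)$ is a local robust weak sharp efficient solution. Moreover, $N_0$ is empty and $N_1$ is countable.*

*Proof* We prove $\mathcal H^k(N_k)=0$ by induction on $m$, simultaneously for all $n$ and $k$ and all data satisfying (A1) and (P1)–(P3). The induction hypothesis is used only at the end of Step 2, in a case that does not occur for $m=1$.

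*Step 1: Reduction.* Let $x\in N_k$, take $\lambda$ and $L$ from Definition 3.1, and let $\sigma$ be the support of $\lambda$. Since $L\subseteq V_\sigma(x)$, we have $\kappa_\sigma(x)\le k$. By Lemma 3.3, the points with $\kappa_\sigma(x)<k$ form a countably $(k-1)$-rectifiable set, which is empty if $k=0$. We discard them.

At the remaining points $L=V_\sigma(x)$, so $0\in\operatorname{ri}\Gamma_\lambda(x)$. It is therefore enough to fix $\sigma$ and $d\le k$ and prove that

$$X:=X(\sigma,k,d)\cap(E\setminus W)$$

is $\mathcal H^k$-null. If $d=0$, then $D(x)=\{0\}$ on $X$, so $X$ is empty by Lemma 2.3. Assume that $d\ge1$ and $X\neq\emptyset$, and put $r=k-d$.

Let $Y$ be the set of $x\in E\setminus W$ that are efficient for $F_\sigma$ on $K$ and satisfy $\dim\operatorname{span}D_\sigma(x)\le d$. Lemma 3.3 gives $X\subseteq Y$.

*Step 2: The slices of $Y$ are null.* We claim that

$$\mathcal H^d\big(Y\cap F_\sigma^{-1}(c)\big)=0\quad\text{for every }c\in\mathbb R^\sigma.\tag{4.1}$$

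Suppose the slice is nonempty. Its points are efficient for $F_\sigma$, so $F_\sigma$ equals $c$ throughout the closed convex set

$$C:=\{y\in K:F_\sigma(y)\le c\}.$$

For $x$ in the slice, (2.3) gives $C-x\subseteq D_\sigma(x)$. Hence $\dim C\le d$, and (4.1) is clear if $\dim C<d$.

Let $\dim C=d$. The relative boundary of $C$ is $\mathcal H^d$-null, so we need only consider $x\in Y\cap\operatorname{ri}C$. Comparing dimensions, we obtain

$$D(x)\subseteq D_\sigma(x)\subseteq\operatorname{par}C=T(C,x).\tag{4.2}$$

If $\sigma=I$, then $C=S(x)$ and (4.2) implies (2.4). So no such $x$ exists.

If $\sigma\ne I$, consider the reduced problem of minimizing $(F_i)_{i\notin\sigma}$ over $C$, within the $d$-dimensional affine hull of $C$. The point $x$ is efficient for this problem and has the same set $S(x)$. By (4.2), the reduced critical cone contains $D(x)$. Since (2.4) fails for the original problem, it also fails for the reduced one. Every efficient point of the reduced problem satisfies its condition $(\mathrm M_d)$, by Theorem 3.4(1). The induction hypothesis now gives (4.1).

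*Step 3: Coordinates adapted to the slices.* By Lemmas 3.3(3) and 2.4, $X$ splits into countably many pieces on each of which

$$\|F_\sigma(y)-F_\sigma(x)\|\le\|\pi F_\sigma(y)-\pi F_\sigma(x)\|\tag{4.3}$$

for a linear map $\pi:\mathbb R^\sigma\to\mathbb R^r$.

For $x\in X$, choose a coordinate projection $P:\mathbb R^n\to\mathbb R^d$ that is injective on the subspace $D_\sigma(x)$. There is a positive integer $j$ such that

$$\|y-x\|\le j\big(\|F_\sigma(y)-F_\sigma(x)\|+\|Py-Px\|\big)\tag{4.4}$$

for all $y\in K$ with $\|y-x\|<1/j$. Otherwise a limit of normalized differences would be a unit vector in $D_\sigma(x)\cap\ker P$.

Subdivide the pieces according to $P$ and $j$, and then into sets of diameter less than $1/j$. Inequalities (4.3) and (4.4) hold for all pairs of points in each resulting piece. By continuity they also hold on its compact closure $Q$. Thus

$$\Theta:Q\to\mathbb R^r\times\mathbb R^d,\qquad\Theta(x)=(\pi F_\sigma(x),Px),$$

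is a homeomorphism onto its image, and its inverse is Lipschitz.

*Step 4: Measurability and conclusion.* The functions $F_i'(x;v)$ and $d(v,T(K,x))=\lim_l l\,d(x+v/l,K)$ are Borel on $K\times\mathbb R^n$. So $D$ and $D_\sigma$ have Borel graphs. The efficient sets of $F$ and $F_\sigma$ are Borel, because their complements in $K$ are projections of countable unions of compact sets.

For $x\in E$, failure of (2.4) means that there is $v\in D(x)$ such that, for every positive integer $l$, one of the points $x\pm v/l$ lies outside $S(x)$. Hence $E\setminus W$ is a projection of a Borel set, that is, an analytic set. So is the set where $D_\sigma(x)$ contains $d+1$ independent vectors. It follows that $Y$, and therefore $\Theta(Q\cap Y)$, belongs to the sigma-algebra generated by the analytic sets. In particular, $\Theta(Q\cap Y)$ is Lebesgue measurable [10, Sect. 2.2].

By (4.3), points of $Q$ with the same value of $\pi F_\sigma$ have the same value of $F_\sigma$. Hence each section of $\Theta(Q\cap Y)$ over a point of $\mathbb R^r$ lies in $P(Y\cap F_\sigma^{-1}(c))$ for some $c$. This set is null in $\mathbb R^d$, by (4.1). By Fubini's theorem, $\Theta(Q\cap Y)$ is null in $\mathbb R^k$. Since $\Theta^{-1}$ is Lipschitz, $\mathcal H^k(Q\cap Y)=0$. Countably many such sets cover $X$, and the induction is complete.

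*Step 5: The cases $k=0$ and $k=1$.* An $\mathcal H^0$-null set is empty. For $k=1$, the set discarded in Step 1 is countable, and only the case $d=1$, $r=0$ remains. By (4.3), $F_\sigma$ takes countably many values on $X$. Each corresponding set $C$ has dimension at most one. We show that $Y\cap C$ has at most two points.

Otherwise some $x\in Y\cap C$ lies strictly between two others, $a$ and $b$. Since $x\notin W$, we have $D(x)\ne\{0\}$. By (4.2) we may suppose that $b-x\in D(x)$. Sublinearity gives $F_i'(x;a-x)\ge0$ for all $i$, so $F(a)\ge F(x)$ by (P2). As $a$ is efficient, $a\in S(x)$. Then $a-x\in D(x)$, and the same argument gives $b\in S(x)$. Thus (2.4) holds, a contradiction. □

**Corollary 4.2** *Assume (A1) and (A2).*

1. *Lebesgue-almost every $x\in E$ belongs to $W$.*
2. *$\mathcal H^{n-1}$-almost every $x\in E$ with $0\notin\operatorname{co}\bigcup_i\partial F_i(x)$ belongs to $W$.*
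3. *For $\mathcal H^k$-almost every $x\in E$ with $\kappa(x)=k$, condition $(\mathrm M_k)$ is necessary and sufficient for $x\in W$.*

*Proof* Parts (1) and (3) combine Theorems 3.4 and 4.1. In (2), the KKT identity contains a nonzero normal vector, so $(\mathrm M_{n-1})$ holds by Remark 3.2(ii). □

When there are few objectives, the Pareto front is the natural place to measure exceptions.

**Corollary 4.3** *Assume (A1) and (A2), and let $m\le n+1$. There is a set $A\subseteq\mathbb R^m$ with $\mathcal H^{m-1}(A)=0$ and the following property. A point $x\in E$ with $F(x)\notin A$ is a local robust sharp efficient solution if and only if it satisfies $(\mathrm M_{m-1})$.*

*Proof* At a sharp solution, Theorem 3.4(2) applies with $d=0$. It gives $\kappa(x)\le m-1$, and hence $(\mathrm M_{m-1})$.

Conversely, let $x\in E$ satisfy $(\mathrm M_{m-1})$ without being sharp. Then $\kappa(x)\le m-1$. Either $x\in N_{m-1}$, or $x\in W$ and $d=\dim S(x)\ge1$. The set $F(N_{m-1})$ is $\mathcal H^{m-1}$-null, because $F$ is locally Lipschitz. In the second case, $x\in X(I,\kappa(x),d)$ with $\kappa(x)-d\le m-2$. By Lemmas 3.3(3) and 2.4, the values of $F$ at such points form a countably $(m-2)$-rectifiable set, which is empty if $m=1$. Let $A$ be the union of these two sets of values. □

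**Example 4.4** Let $F(x)=(x_1,x_2)$, with the uncertain constraint $\langle v,x\rangle\le1$, $v\in\mathbf B\subseteq\mathbb R^2$. Then $K=\mathbf B$, and $E$ is the quarter circle from $(-1,0)$ to $(0,-1)$. Every point of $E$ satisfies $(\mathrm M_1)$. The two endpoints are not weakly sharp, and all other points of $E$ are sharp.

For $k\ge2$ the exceptional set can be much larger. Write $\mathcal H^\varphi$ for the Hausdorff measure with gauge $\varphi$, where $\varphi$ is continuous and increasing and $\varphi(0)=0$.

**Theorem 4.5** *Let $2\le k\le n$, and suppose that $\varphi(s)/s^k\to\infty$ as $s\downarrow0$. There are a problem (UMP) and a compact set with the following properties.*

1. *The problem has $m=2$, $K=\mathbb R^n$, box uncertainty sets, and $C^\infty$ functions $f_i$ that are convex in $x$.*
2. *The compact set has positive $\mathcal H^\varphi$ measure. Its points are robust efficient and satisfy $(\mathrm M_k)$ with positive weights, but none is a local robust weak sharp efficient solution.*

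*In particular, $N_k$ can have Hausdorff dimension $k$.*

*Proof* Write $z=(t,y)\in\mathbb R\times\mathbb R^{k-1}$. We first construct a large compact graph, by a standard device of restricting digits.

Choose positive integers $n_j$ with $n_{j+1}>n_j+k+1$ and

$$2^{(k+1)j}\le2^{kl}\varphi(2^{-l})\quad\text{for all }l>n_j.$$

Consider binary digit sequences $t_l\in\{0,1\}$ and $y_l\in\{0,1\}^{k-1}$ subject to

$$(t_{n_j+1},\dots,t_{n_j+k+1})=(y_j,0,1)\quad\text{for every }j.$$

Let $Z\subseteq[0,1]^k$ be the compact set of points they represent. The expansion of $t$ has infinitely many zeros and ones. Hence $0<t<1$ on $Z$, and $t$ determines $y$.

Choose the unconstrained digits independently and uniformly. If $n_j<l\le n_{j+1}$, any prescribed first $l$ digits of all $k$ coordinates have probability at most $2^{-kl+(k+1)j}\le\varphi(2^{-l})$. A set with diameter in $[2^{-l},2^{-l+1})$ meets at most $4^k$ closed dyadic cubes of side $2^{-l}$. Its probability is thus at most $4^k$ times the value of $\varphi$ at its diameter. Summing over a fine cover of $Z$ gives $\mathcal H^\varphi(Z)>0$.

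Next we construct a smooth convex function $G\ge t^2$ with equality exactly on $Z$. Given $z_0=(t_0,y_0)\notin Z$, choose an affine function $a$ with $a(z_0)>0$ and $a<0$ on $Z\cap\{t=t_0\}$, a set of at most one point. By compactness, $a\le M(t-t_0)^2$ on $Z$ for some $M>0$. The affine function $\ell=2t_0t-t_0^2+a/M$ then satisfies $\ell\le t^2$ on $Z$ and $\ell(z_0)>t_0^2$. Select countably many such functions $\ell_j$ so that the open sets $\{\ell_j>t^2\}$ cover $\mathbb R^k\setminus Z$.

Let $\theta$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and has $0\le\theta'\le1$. Put

$$G(z)=t^2+\sum_jc_j\,\theta(\ell_j(z)-t^2).$$

Here $c_j>0$, $\sum c_j\le1$, and the $c_j$ are so small that the series converges locally uniformly with all derivatives. With $q_j=\ell_j-t^2$,

$$\nabla^2G=2\Big(1-\sum_jc_j\theta'(q_j)\Big)e_1e_1^{\mathsf T}+\sum_jc_j\theta''(q_j)\nabla q_j\nabla q_j^{\mathsf T}.$$

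This matrix is positive semidefinite, so $G$ has the required properties.

Finally, write $x=(z,w)\in\mathbb R^k\times\mathbb R^{n-k}$. Take $\mathcal U_1=\mathcal U_2=[-1,1]^{n-k}$ and

$$f_1(x,u_1)=G(z)+\langle u_1,w\rangle,\qquad f_2(x,u_2)=G(z)-2t+\langle u_2,w\rangle.$$

For $z_0=(t_0,y_0)\in Z$, put $x_0=(z_0,0)$ and $\lambda=(1-t_0,t_0)$. Then

$$\langle\lambda,F(x)\rangle=(G(z)-t^2)+(t-t_0)^2+\|w\|_1-t_0^2$$

has $x_0$ as its only minimizer. Hence $x_0\in E$ and $S(x_0)=\{x_0\}$.

Since $G-t^2$ is minimal at $z_0$, we have $\nabla G(z_0)=2t_0e_1$. Therefore $\Gamma_\lambda(x_0)=\{0\}\times[-1,1]^{n-k}$, and $(\mathrm M_k)$ holds. However, $F_1'(x_0;e_2)=F_2'(x_0;e_2)=0$, so (2.1) fails. Thus $Z\times\{0\}$ is the required set. For the last assertion, take $\varphi(s)=s^k\log(1/s)$ near zero. □

**Remark 4.6** Theorem 4.1 needs the weights to be fixed. Take $k=n$ in the construction above. At each $x_0\in Z$, the union $\bigcup_{\lambda\in\Delta}\Gamma_\lambda(x_0)=[2t_0-2,2t_0]e_1$ contains a one-dimensional ball centred at $0$. Yet $Z$ can have dimension $n$, and then it is not $\mathcal H^{n-1}$-null.

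Strong convexity lowers the dimension of the exceptional set by one.

**Proposition 4.7** *Assume (A1) and (A2), and suppose that every $F_i$ is strongly convex. Then $N_k$ is countably $(k-1)$-rectifiable for $1\le k\le n$.*

*Proof* By Step 1 of the proof of Theorem 4.1, it suffices to treat $X(\sigma,k,d)$ with $r=k-d\le k-1$. For positive $\mu\in\mathbb R^\sigma$, let $x(\mu)$ minimize $\langle\mu,F_\sigma\rangle$ on $K$. Locally in $\mu$, strong convexity keeps these points bounded and gives $c>0$ with

$$c\|x(\mu)-x(\mu')\|^2\le\langle\mu-\mu',F_\sigma(x(\mu'))-F_\sigma(x(\mu))\rangle.$$

So $x(\cdot)$ is locally Lipschitz.

For $x\in X(\sigma,k,d)$, the positive weights with $x(\mu)=x$ form a convex cone of dimension at least $|\sigma|-r$, by Lemma 3.3(3). Its projection onto some $|\sigma|-r$ coordinates has interior points. The cone therefore contains a vector for which these coordinates are rational. Thus $X(\sigma,k,d)$ is covered by the images under $x(\cdot)$ of the positive parts of countably many $r$-dimensional affine subspaces. □

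The last example shows that pseudoconvexity cannot be replaced by quasiconvexity, or by the generalized convexity of [15, Definition 4.1].

**Example 4.8** Let $C\subseteq[0,1]$ be compact and nowhere dense, with positive length. Let $\rho\ge0$ be a $C^\infty$ function with zero set $C$. There are no constraints and no uncertainty.

(i) On $\mathbb R$, take $F_1(t)=\int_0^t\rho$ and $F_2(t)=-t$. Both functions are strictly monotone, hence quasiconvex. Every point is efficient and satisfies $(\mathrm M_1)$, and $S(t)=\{t\}$. For $t\in C$, the left side of (2.1) at $t+\tau$ is $o(\tau)$ as $\tau\downarrow0$. So weak sharpness fails on a set of positive length.

(ii) On $\mathbb R^2$, take $F_1=F_2=h$, where $h(t,y)=\theta(y-1)+\rho(t)\theta(y)$ and $\theta$ is as above. We have $h\ge0$, and $\partial h/\partial y>0$ wherever $h>0$. Every critical point is therefore a global minimizer. Hence, for all $x$ and $x_0$, some $w$ satisfies $h(x)-h(x_0)\ge\langle\nabla h(x_0),w\rangle$. This is generalized convexity.

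The points of $C\times(0,1)$ are efficient and satisfy $(\mathrm M_2)$. Every neighbourhood of such a point contains a point $(a,y)$, where $0<y<1$ and $a$ is the left endpoint of a component of $\mathbb R\setminus C$. For small $\tau>0$, the point $(a+\tau,y)$ has distance $\tau$ from $\{h=0\}$, while $h(a+\tau,y)=o(\tau)$. So weak sharpness fails on a set of positive area.

## 5 Concluding remarks

We have examined what a multiplier inclusion with one weight vector says about robust weak sharp efficiency. Under (A1) and (A2), the answer has three parts.

1. A ball of dimension $n-k$ at a robust efficient solution implies local weak sharpness outside an $\mathcal H^k$-null set. Conversely, such a ball exists with $k=\kappa(x)$ at every weak sharp solution $x\in\operatorname{ri}S(x)$.
2. The exceptional set is empty for $k=0$ and countable for $k=1$. For $k\ge2$, no finer Hausdorff measure bound holds in general, although strong convexity gains one dimension.
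3. The conclusion fails if the weights may vary over the ball, or if the objectives are only quasiconvex or generalized convex.

We have not treated nonconvex feasible sets, or nonsmooth pseudoconvex objectives that lack (P1) or (P3).
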